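# Opinion Reversals for Utility Maximizing Agents: How Often Can Growing Resources Change a Mind?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the opinion formation game with a quartic resource penalty of Wankhede, Mandal, Martínez and Tallapragada. We work under their weak antagonism condition, which makes the Nash equilibrium unique. We multiply all resources by a common factor and ask how often one agent's equilibrium opinion can change sign as this factor grows. With $n$ agents, the maximum is exactly $(3^{n-1}-1)/2$, whereas a quadratic penalty allows at most $n-1$. The maximum is attained on an undirected network with equal resources and arbitrarily weak antagonistic ties. Without antagonistic ties, we construct at least $(3^{\lfloor n/2\rfloor}-1)/2$ reversals. With unequal resources, exponentially many also occur on unweighted graphs of degree at most six. In contrast, we bound the total variation of each opinion, and the expected number of reversals of an agent whose preference has a bounded density. Both bounds are sharp and have no explicit dependence on $n$. Finally, it is NP-hard to decide whether some resource level in a given interval makes a given opinion positive, even without antagonistic ties.

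**Index Terms—** Opinion dynamics, Multi-agent systems, Game theory, Comparative statics.

## I. Introduction

Opinions about spending depend both on social influence and on what there is to spend. Wankhede et al. [1] model this with a game in which each agent pays a penalty for large opinions, inversely proportional to its resources. For an isolated agent the effect is simple: as its resources grow, its opinion moves steadily from neutrality toward its preference. In a network, the agent's neighbors move at the same time and may pull it to the other side. This raises the question that we answer here. *If preferences and social ties stay fixed while everyone becomes richer in the same proportion, how many times can an agent change sides?*

#### Literature Review

Without a resource penalty, the model reduces to linear opinion dynamics in the tradition of [2], [3], whose game-theoretic form is studied in [4]. With the penalty, [1] gives conditions for a unique Nash equilibrium, locates that equilibrium, and relates resources to dominance at consensus. These results hold the resources fixed. We know of no earlier count of reversals as resources vary.

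On an undirected network, the equilibrium minimizes a quadratic function plus a quartic penalty. The closest earlier work therefore concerns regularization paths. Such paths can have exponentially many pieces for support vector machines [5]. For the Lasso with $n$ variables, Mairal and Yu [6] found the exact maximum of $(3^n+1)/2$ pieces. One coefficient in their example changes sign $(3^{n-1}-1)/2$ times, which is also the number we obtain. Li and Singer [7] bound the Lasso complexity by a polynomial after a Gaussian perturbation of the whole data matrix. These results rely on piecewise linearity and do not impose the sign constraints of a friendly network. Our path is analytic, and on a directed network it need not come from a potential. Smoothness alone does not control the length of a regularization path, which can be infinite [8].

We borrow four ideas:

- iterating a folding map to create oscillations, as in [9];
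- placing variables on separated scales, as in [6];
- duplicating agents to remove negative weights, as in [10];
- fixing a coordinate at zero to isolate a random parameter, as in [7].

#### Contributions

All results assume weak antagonistic relations.

1. The maximum number of reversals of one agent among $n$ is exactly $(3^{n-1}-1)/2$. In the extremal network, every division of the agents into two camps also occurs at some resource level.

2. Antagonism is not needed for exponential growth. Undirected friendly networks allow at least $(3^{\lfloor n/2\rfloor}-1)/2$ reversals. With unequal resources, exponential growth persists under unit weights, bounded degree and only two nonzero preferences.

3. We give a sharp bound on the total variation of each opinion. In friendly networks it is at most the largest absolute preference. We deduce a sharp bound on the expected number of reversals when only the agent's own preference is random.

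4. It is NP-hard to decide whether some resource level in a given interval makes a given opinion positive, even on undirected friendly networks with equal resources.

#### Notation

Vectors and matrices are bold, and $\mathbf 1$ is the all-ones vector. Absolute values and inequalities act entrywise, and $\|\cdot\|$ is the maximum norm. For $c\in\mathbb R$, let $c^\pm:=\max\{\pm c,0\}$. The $m$th iterate of a map $\phi$ is $\phi^m$. Throughout,
$$h(t):=t^3+t .$$
The inverse $h^{-1}$ is odd, increasing, $1$-Lipschitz, and concave on $[0,\infty)$.

#### Organization of the paper

Section II recalls the tools we use and Section III sets up the problem. Section IV counts reversals. Section V bounds their size and their expected number. Section VI treats the choice of a resource level, and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries

**Theorem 2.1 (Bézout's inequality [11, §12.3]).** A system of $n$ polynomial equations in $n$ complex unknowns, of degrees at most $\delta_1,\dots,\delta_n\ge1$, has at most $\delta_1\cdots\delta_n$ isolated solutions. •

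**Theorem 2.2 (Banach's indicatrix formula [12]).** If $F$ is continuously differentiable on an interval $I$, then
$$\int_{\mathbb R}\#\{\rho\in I: F(\rho)=t\}\,dt=\int_I|F'(\rho)|\,d\rho. \qquad\bullet$$

We also use two standard facts. A strictly row diagonally dominant matrix is invertible. If, in addition, its diagonal is positive and its other entries are nonpositive, then its inverse is entrywise nonnegative.

## III. Modeling and Problem Setup

#### Utility Function and Resource Level

Each agent $i\in\mathcal V:=\{1,\dots,n\}$ chooses an opinion $z_i\in\mathbb R$. It has a preference $p_i\in\mathbb R$, a stubbornness $w_i>0$ and baseline resources $r_i>0$. The influence of agent $k$ on agent $i$ has weight $a_{ik}\in\mathbb R$, with $a_{ii}=0$. The network is *undirected* if $\mathbf A=(a_{ik})$ is symmetric.

At *resource level* $\rho>0$, agent $i$ has resources $\rho r_i$, and the utility of [1] becomes
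$$U_i(\mathbf z)=-\frac{w_i}{2}(z_i-p_i)^2-\sum_k\frac{a_{ik}}2(z_k-z_i)^2-\frac{z_i^4}{4\rho r_i}.\tag{1}$$

Let $\alpha_i:=\sum_k a_{ik}^-$ be the total weight of the enemies of agent $i$. The first assumption below is standing. The second is a special case, and we call networks that satisfy it *friendly*.

**(SA1) (Weak antagonistic relations.)** $w_i>2\alpha_i$ for all $i\in\mathcal V$. •

**(A2) (No antagonistic relations.)** $a_{ik}\ge0$ for all $i,k\in\mathcal V$. •

#### The Equilibrium Path

Put $d_i:=w_i+\sum_ka_{ik}$. Then $d_i-\sum_k|a_{ik}|=w_i-2\alpha_i>0$. The equilibria of the dynamics $\dot z_i=\partial U_i/\partial z_i$ are the solutions of
$$d_iz_i+\frac{z_i^3}{\rho r_i}=w_ip_i+\sum_ka_{ik}z_k,\qquad i\in\mathcal V.\tag{2}$$

**Theorem 3.1 (Unique equilibrium [1, Theorems 4.3 and 5.9]).** Under (SA1), system (2) has exactly one real solution $\mathbf z^*(\rho)$. It attracts every trajectory and is the unique Nash equilibrium of the game. •

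It is convenient to move the parameter to the right-hand side. For $\lambda\in\mathbb R$, consider
$$d_ix_i+\frac{x_i^3}{r_i}=\lambda w_ip_i+\sum_ka_{ik}x_k,\qquad i\in\mathcal V.\tag{3}$$
By Theorem 3.1 with preferences $\lambda\mathbf p$, this system has a unique real solution $\mathbf x(\lambda)$. Uniqueness makes $\mathbf x(\cdot)$ odd. The Jacobian of (3) in $\mathbf x$ is strictly diagonally dominant at every real point, so $\mathbf x(\cdot)$ is real analytic. Substitution gives
$$\mathbf z^*(\rho)=\sqrt\rho\;\mathbf x(1/\sqrt\rho).\tag{4}$$

**Definition 3.2 (Reversals).** The *number of reversals* $N_i$ of agent $i$ is the supremum of all $k\ge0$ for which there are levels $\rho_0<\dots<\rho_k$ with $z_i^*(\rho_{l-1})\,z_i^*(\rho_l)<0$ for $1\le l\le k$. •

By (4), $N_i$ is also the number of sign changes of $x_i$ on $(0,\infty)$.

#### Objectives

We ask how large $N_i$ can be, how far an opinion can travel, how large $N_i$ is for a typical preference, and how hard it is to find a level with a desired outcome.

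## IV. Number of Reversals

We first introduce the feedforward systems used in our constructions.

**Definition 4.1 (Cascade).** A *cascade* of size $n$ is a system
$$h(u_j)=\beta_j\lambda+\sum_{k<j}c_{jk}u_k,\qquad j=1,\dots,n,\tag{5}$$
with real coefficients. It determines $u_1(\lambda),\dots,u_n(\lambda)$ in turn. •

Influence in a cascade runs one way. Nevertheless, an undirected network can imitate it, as the next lemma shows (proof in Appendix A).

**Lemma 4.2 (Undirected realization of a cascade).** Let $C\ge1$ bound all $|\beta_j|$ and $|c_{jk}|$ in (5). Let $K:=n(1+C)^n$ and $0<\varepsilon\le1/(4K)$. Define a game by $r_j=1$ and
$$a_{jk}=a_{kj}=c_{jk}\varepsilon^{3j-k}\ \ (k<j),\qquad w_j=\varepsilon^{2j}-\sum_ka_{jk},\qquad p_j=\frac{\varepsilon^{3j}\beta_j}{w_j}.$$
Then (SA1) holds, $\sum_k|a_{jk}|\le2K\varepsilon w_j$ for all $j$, and
$$|\varepsilon^{-j}x_j(\lambda)-u_j(\lambda)|\le\varepsilon^2|\lambda|\qquad\text{for all } j \text{ and }\lambda.\tag{6}$$
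If all $c_{jk}\ge0$, then (A2) holds. •

### A. Weak Antagonistic Relations

The following is our main result.

**Theorem 4.3 (Exact maximum number of reversals).**

(i) Under (SA1), $N_i\le(3^{n-1}-1)/2$ for every $i\in\mathcal V$.

(ii) For every $n\ge1$ and $\delta>0$, there is an undirected game satisfying (SA1), with $r_i=1$ and $\sum_k|a_{ik}|\le\delta w_i$ for all $i$, such that
$$N_n=\frac{3^{n-1}-1}{2}.$$
In this game, every $\boldsymbol\sigma\in\{\pm1\}^n$ with $\sigma_1=1$ is the sign vector of $\mathbf z^*(\rho)$ for some $\rho$.

*Proof:* (i) If $x_i\equiv0$, then $N_i=0$, so assume otherwise. Set $x_i=0$ in (3), and regard $\lambda$ and the $x_k$ with $k\ne i$ as $n$ complex unknowns. Equation $i$ now has degree at most one, and the other $n-1$ equations have degree three.

Each real zero $\lambda_0$ of $x_i(\cdot)$ gives a solution of this system. By the holomorphic implicit function theorem, the complex solutions of (3) near $(\mathbf x(\lambda_0),\lambda_0)$ form the graph of a holomorphic extension of $\mathbf x(\cdot)$. Its $i$th component is not identically zero, so it has an isolated zero at $\lambda_0$. The solution is therefore isolated over $\mathbb C$.

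By Theorem 2.1, $x_i$ has at most $3^{n-1}$ real zeros. Since $x_i$ is odd, at most $(3^{n-1}-1)/2$ of them are positive.

(ii) Consider the *tripling cascade*
$$h(u_j)=2\cdot5^j\lambda-4\sum_{k<j}5^{j-k}u_k .\tag{7}$$
It satisfies $h(u_1)=10\lambda$ and $h(u_{j+1})=5h(u_j)-20u_j$. Hence
$$u_{j+1}=\phi(u_j),\qquad\phi(t):=h^{-1}\big(5(t^3-3t)\big).$$
Since $h(2)=10$, the map $\phi$ sends each of $[-2,-1]$, $[-1,1]$ and $[1,2]$ homeomorphically onto $[-2,2]$. By induction, $[-2,2]$ splits into $3^m$ intervals, each of which $\phi^m$ sends homeomorphically onto $[-2,2]$.

As $\lambda$ increases from $-1$ to $1$, $u_1$ increases from $-2$ to $2$. Thus $u_{m+1}$ changes sign $3^m$ times on $(-1,1)$. Being odd, it changes sign $(3^m-1)/2$ times on $(0,1)$.

Next, fix $\boldsymbol\sigma$ with $\sigma_1=1$. Start from $u_n=\sigma_n$ and choose successive preimages $u_j\in\sigma_j[1,2]$ under $\phi$. The cascade then has sign vector $\boldsymbol\sigma$ at $\lambda=h(u_1)/10\in(0,1]$.

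Both conclusions are witnessed by finitely many strict inequalities at finitely many positive values of $\lambda$. By (6), they carry over to the game of Lemma 4.2 for small $\varepsilon$, which we also take to satisfy $2K\varepsilon\le\delta$. So $N_n\ge(3^{n-1}-1)/2$, and (i) gives equality. ∎

**Example 4.4 (Three agents).** In (7), take $\lambda$ so that $u_1=0.2,\ 1,\ 1.7,\ 1.8,\ 2$. Then $h(u_2)=-2.96,\ -10,\ -0.935,\ 2.16,\ 10$. The sign of $u_3$ is that of $u_2(u_2^2-3)$, and $h(\sqrt3)\approx6.93$. The signs of $u_3$ are therefore $+,-,+,-,+$, which gives the maximum of four reversals. •

**Remark 4.5 (Role of the quartic penalty).** Suppose the penalty in (1) were $z_i^2/(2\rho r_i)$. The equilibrium equations would then be linear, with a nonzero determinant. By Cramer's rule, the numerator of $z_i^*$ would be a polynomial of degree at most $n-1$ in $1/\rho$, so $N_i\le n-1$. The exponential count is thus due to the nonlinear marginal penalty. •

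### B. Absence of Antagonistic Relations

Every tie in the network built from (7) is antagonistic. To remove such ties, we *mirror* a cascade (5). This means forming the cascade of size $2n$ given by
$$h(u_j^\pm)=\pm\beta_j\lambda+\sum_{k<j}\big(c_{jk}^+u_k^\pm+c_{jk}^-u_k^\mp\big).\tag{8}$$
Here the superscripts on $u_j$ are labels. The couplings in (8) are nonnegative, and its solution is $u_j^\pm=\pm u_j$.

**Theorem 4.6 (Reversals in friendly networks).** For every $n\ge2$, there is an undirected game with $n$ agents, satisfying (A2) and $r_i=1$ for all $i$, in which some agent has at least $(3^{\lfloor n/2\rfloor}-1)/2$ reversals.

*Proof:* Let $m=\lfloor n/2\rfloor$ and mirror the tripling cascade of size $m+1$. All $c_{jk}$ in (7) are negative, so the equation for $u_j^\pm$ uses only the variables $u_k^\mp$ with $k<j$. We may therefore delete $u_{m+1}^-$ and then $u_m^+$.

This leaves $2m$ variables, and $u_{m+1}^+$ changes sign $(3^m-1)/2$ times on $(0,1)$. Apply Lemma 4.2 with small $\varepsilon$. If $n$ is odd, add an isolated agent. ∎

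These networks use influence weights of very different sizes. The next result shows that unequal resources can produce exponential growth without them (proof in Appendix B).

**Theorem 4.7 (Reversals in sparse unweighted networks).** For every $m\ge1$, there is a game with $6m+4$ agents and the following properties.

- The network is undirected, every $a_{ik}\in\{0,1\}$, and every agent has at most six neighbors.
- Every $w_i=1$. Two agents have preferences $+1$ and $-1$, and all other preferences are zero.
- Some agent has at least $(3^m-1)/2$ reversals. •

**Remark 4.8 (Social cost can oscillate as often).** Take a friendly game in which agent $o$ has $N$ reversals, witnessed by $\rho_0<\dots<\rho_N$. Add an agent $f$ who influences nobody and listens only to $o$, with $p_f=0$, $r_f=1$ and $w_f=a_{fo}=\omega$.

The equilibrium cost $-U_f$ is at least $\omega(z_o^*)^2/4$, and it is zero whenever $z_o^*=0$. The other agents' costs are nonnegative and do not depend on $\omega$. For large $\omega$, both the utilitarian and the egalitarian equilibrium costs of [1] therefore have at least $N$ local minima in $\rho$, separated by arbitrarily high values. •

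## V. Total Variation and Typical Behavior of Opinions

An opinion may change sign very often, but the distance it travels is tightly limited. Define
$$\mathbf M:=\operatorname{diag}(d_i)-|\mathbf A|,\qquad \mathbf v:=\mathbf M^{-1}\big(w_k|p_k|\big)_{k\in\mathcal V},\qquad \bar p_k:=\frac{w_k|p_k|}{w_k-2\alpha_k}.$$
Under (A2), $\bar p_k=|p_k|$, and $\mathbf v$ is the equilibrium of the penalty-free game with preferences $|\mathbf p|$. The next result is proved in Appendix C.

**Theorem 5.1 (Sharp bound on total variation).** Under (SA1), $\mathbf z^*(\rho)\to\mathbf 0$ as $\rho\to0$, and
$$\int_0^\infty\Big|\frac{dz_i^*}{d\rho}\Big|\,d\rho\ \le\ v_i\ \le\ \max_k\bar p_k,\qquad i\in\mathcal V.\tag{9}$$
If (A2) holds and $\mathbf p\ge\mathbf 0$, the first inequality is an equality and every $z_i^*$ is nondecreasing. •

**Remark 5.2 (Large reversals are few).** Suppose $z_i^*$ alternates in sign at $\rho_0<\dots<\rho_k$ and has modulus at least $\delta$ at each of these levels. Then (9) gives $(2k+1)\delta\le v_i$. Most reversals in Section IV are therefore exponentially small relative to $\max_k\bar p_k$, and no construction can avoid this. •

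Theorem 5.1 also controls the number of reversals for a typical preference.

**Theorem 5.3 (Expected number of reversals).** Let $n\ge2$ and assume (SA1). Suppose $p_i$ is random with a density bounded by $\gamma$, and all other parameters are fixed. Then
$$\mathbb E[N_i]\le\gamma\,\frac{\sum_k|a_{ik}|}{w_i}\,\max_{k\ne i}\bar p_k.\tag{10}$$
Equality can occur.

*Proof:* The sets $\{p_i:N_i\ge k\}$ are open, so $N_i$ is measurable. Delete equation $i$ from (2) and set $z_i=0$ in the others. The result is system (2) for a game on $\mathcal V\setminus\{i\}$ with
$$\hat w_k=w_k+a_{ki},\qquad\hat w_k\hat p_k=w_kp_k .$$
This game satisfies (SA1), because
$$\hat w_k-2\hat\alpha_k=d_k-\sum_{l\ne i}|a_{kl}|\ge w_k-2\alpha_k>0 .$$
Its equilibrium $\hat{\mathbf z}(\rho)$ does not depend on $p_i$. By Theorem 5.1, each $\hat z_k$ has total variation at most $\max_{l\ne i}\bar p_l$.

Let $F(\rho):=-w_i^{-1}\sum_{k\ne i}a_{ik}\hat z_k(\rho)$. If $z_i^*(\rho)=0$, uniqueness gives $z_k^*(\rho)=\hat z_k(\rho)$ for all $k\ne i$. Equation $i$ then reads $F(\rho)=p_i$. Hence $N_i\le\#F^{-1}(p_i)$, and Theorem 2.2 gives $\mathbb E[N_i]\le\gamma\int_0^\infty|F'|\,d\rho$. This proves (10).

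For equality, take $n=2$, $w_1=w_2=a_{12}=p_2=1$ and $a_{21}=0$, with $p_1$ uniform on $(-1,0)$. Then $z_1^*$ has the sign of $p_1+z_2^*$, and $z_2^*$ rises from $0$ to $1$. So $N_1=1$, which equals the right-hand side of (10). ∎

For example, take the reversing agent constructed for Theorem 4.7, which has three neighbors, and draw its preference uniformly from $[-\delta,\delta]$. Its expected number of reversals is at most $3/(2\delta)$, for every $m$.

## VI. Choosing the Resource Level

A planner who controls $\rho$ may want a particular agent to take the positive side. The search is over one real number, and at each level the dynamics converges to a unique equilibrium. The problem is nevertheless hard (proof in Appendix D).

**Theorem 6.1 (Hardness of choosing the level).** The following problem is NP-hard. Given a game with rational parameters written in binary, an agent $o$, and rationals $0<\rho_-<\rho_+$, decide whether $z_o^*(\rho)>0$ for some $\rho\in[\rho_-,\rho_+]$. It remains NP-hard for undirected games satisfying (A2) with $r_i=1$ for all $i$. •

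The reduction produces opinions of exponentially small size. The theorem concerns their sign, and makes no claim about approximation to a fixed absolute accuracy.

## VII. Conclusions

We followed the Nash equilibrium of the resource-penalized opinion formation game as all resources grow in proportion. Under weak antagonism, the maximum number of reversals is exactly $(3^{n-1}-1)/2$. Exponentially many reversals, and NP-hardness of choosing the level, persist in undirected friendly networks. The total movement of an opinion, and its expected number of reversals under a random preference, obey sharp bounds with no explicit dependence on $n$.

We have not determined the exact maximum for friendly networks. Theorems 4.3 and 4.6 place its exponential growth rate between $\sqrt3$ and $3$. The maximum on trees is also left open.

## Appendix

### A. Proof of Lemma 4.2

For $k<j$, the exponent of $\varepsilon$ in $a_{jk}$ is $3j-k\ge2j+1$. For $k>j$, it is $3k-j\ge2j+3$. Hence
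$$\sum_k|a_{jk}|\le K\varepsilon^{2j+1}\le\tfrac14\varepsilon^{2j}.$$
It follows that $w_j\ge\frac34\varepsilon^{2j}>2\alpha_j$ and $\sum_k|a_{jk}|\le2K\varepsilon w_j$. The claim about (A2) is immediate.

We have $d_j=\varepsilon^{2j}$. Put $\tilde u_j=\varepsilon^{-j}x_j$ and divide equation $j$ of (3) by $\varepsilon^{3j}$:
$$h(\tilde u_j)=\beta_j\lambda+\sum_{k<j}c_{jk}\tilde u_k+\sum_{k>j}c_{kj}\varepsilon^{4(k-j)}\tilde u_k .$$
Since $h^{-1}$ is $1$-Lipschitz and vanishes at zero,
$$|u_j|\le C|\lambda|+C\sum_{k<j}|u_k|,\qquad|\tilde u_j-u_j|\le nC\varepsilon^4\|\tilde{\mathbf u}\|+C\sum_{k<j}|\tilde u_k-u_k| .$$

If nonnegative numbers satisfy $t_j\le b+C\sum_{k<j}t_k$ for all $j$, then $t_j\le b(1+C)^{j-1}$ by induction. Therefore
$$\|\mathbf u\|\le K|\lambda|,\qquad\|\tilde{\mathbf u}-\mathbf u\|\le K\varepsilon^4\|\tilde{\mathbf u}\| .$$
As $K\varepsilon^4\le1/2$, we get $\|\tilde{\mathbf u}\|\le2K|\lambda|$. Hence $\|\tilde{\mathbf u}-\mathbf u\|\le2K^2\varepsilon^4|\lambda|\le\varepsilon^2|\lambda|$. ∎

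### B. Proof of Theorem 4.7

*The game.* For each sign $\sigma\in\{+,-\}$, take agents $S^\sigma$ and $O^\sigma$, and triples $T_j^\sigma=\{P_j^\sigma,Q_j^\sigma,R_j^\sigma\}$ for $1\le j\le m$. Put $T_{m+1}^\sigma=\{O^\sigma\}$. The edges, all of unit weight, are as follows.

- $S^\sigma$ is joined to every agent of $T_1^\sigma$.
- For $1\le j\le m$, every agent of $T_{j+1}^\sigma$ is joined to $P_j^\sigma$, $Q_j^\sigma$ and $R_j^{-\sigma}$.

All degrees are at most six. Let all $w_i=1$. Then $d_i=4$ for $S^\pm$ and $O^\pm$, and the six agents of layer $j$ share a value $d_i=D_j\in\{3,5,7\}$.

The agents $S^\pm$ have preferences $\pm1$, and all others have preference zero. Let $\theta_j=\Lambda^{m-j}$, where $\Lambda$ is an absolute constant fixed below. The baseline resources are $\theta_j^2$ for $P_j^\pm$ and $Q_j^\pm$, $16\theta_j^2$ for $R_j^\pm$, and $1$ for $S^\pm$ and $O^\pm$.

*The equations.* We seek solutions of (3) in which

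- $P_j^\sigma$ and $Q_j^\sigma$ have value $\sigma s_j$, and $R_j^\sigma$ has value $\sigma t_j$;
- $S^\sigma$ has value $\sigma y_1$, and $O^\sigma$ has value $\sigma\xi$.

Put $b_m=\xi$, and for $1\le j\le m$ put
$$y_{j+1}=2s_j-t_j,\qquad b_{j-1}=2s_j+t_j .$$
System (3) then consists of
$$D_js_j+\frac{s_j^3}{\theta_j^2}=y_j+b_j,\qquad D_jt_j+\frac{t_j^3}{16\theta_j^2}=y_j-b_j\qquad(1\le j\le m)\tag{11}$$
and the end equations
$$4\xi+\xi^3=y_{m+1},\qquad4y_1+y_1^3=\lambda+b_0.\tag{12}$$

*One backward step.* Suppose $y_{j+1}=\theta_jY$ and $b_j=\theta_jB$ are given. Write $s_j=\theta_js$, so that $t_j=\theta_j(2s-Y)$. The difference of the two equations in (11) is
$$s^3-\tfrac1{16}(2s-Y)^3-D_j(s-Y)-2B=0.\tag{13}$$
At $Y=B=0$, this has the simple roots $0$ and $\pm\sqrt{2D_j}$, all in $(-4,4)$. By the implicit function theorem, there is an absolute constant $\delta\in(0,1)$ such that, for $|Y|,|B|<\delta$, equation (13) has three distinct roots in $(-4,4)$ that depend smoothly on $(Y,B)$.

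Choose any of these roots, and define $y_j$ by the first equation in (11). Then both equations in (11) hold, and
$$|y_j|<(28+64+1)\theta_j,\qquad|b_{j-1}|=\theta_j|4s-Y|<17\theta_j .$$
Fix $\Lambda=100/\delta$. Then $|y_j|,|b_{j-1}|<\delta\theta_{j-1}$, so the step can be repeated.

*Counting.* For $|\xi|<\delta/5$, start from $b_m=\xi$ and $y_{m+1}=4\xi+\xi^3$. Perform the step for $j=m,\dots,1$, and define $\lambda$ by (12). The $3^m$ choices of roots give $3^m$ smooth families of solutions of (3), parametrized by $\xi$.

Since (3) has only one solution for each $\lambda$, every family satisfies $x_{O^+}(\lambda(\xi))=\xi$. By the chain rule, $\lambda(0)$ is a simple zero of $x_{O^+}$. Different choices give different solutions at $\xi=0$, and hence different values $\lambda(0)$.

The odd function $x_{O^+}$ thus has at least $3^m$ simple zeros. At least $(3^m-1)/2$ of them are positive. ∎

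### C. Proof of Theorem 5.1

The matrix $\mathbf M$ has a nonnegative inverse, and $(\mathbf M\mathbf 1)_k=w_k-2\alpha_k$. Hence $\mathbf v\le(\max_k\bar p_k)\mathbf 1$.

Write $\mathbf z=\mathbf z^*(\rho)$ and $f_i=z_i^3/(\rho r_i)$. Since $z_i$ and $f_i$ have the same sign, (2) gives $\mathbf M|\mathbf z|\le(w_k|p_k|)_k$, and so $|\mathbf z|\le\mathbf v$. By (2) again, each $f_i$ is bounded. As $\rho\to0$, it follows that $z_i^3=\rho r_if_i\to0$, and then that $f_i\to w_ip_i$.

Let primes denote derivatives in $\rho$, and put $\kappa_i=3z_i^2/(\rho r_i)\ge0$. Differentiating (2) gives
$$(d_i+\kappa_i)z_i'=\frac{f_i}{\rho}+\sum_ka_{ik}z_k' .$$
The function $|f_i|=|z_i|^3/(\rho r_i)$ is continuously differentiable, and $|f_i|'\le\kappa_i|z_i'|-|f_i|/\rho$. Combining these two relations,
$$d_i|z_i'|-\sum_k|a_{ik}||z_k'|\ \le\ \frac{|f_i|}{\rho}-\kappa_i|z_i'|\ \le\ -|f_i|' .$$
Integrate over $[a,b]\subset(0,\infty)$ and apply $\mathbf M^{-1}\ge0$:
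$$\int_a^b|\mathbf z'|\,d\rho\le\mathbf M^{-1}|\mathbf f(a)| .$$
Letting $a\to0$ and $b\to\infty$ proves (9).

Now assume (A2) and $\mathbf p\ge\mathbf 0$. Since $\mathbf z$ is bounded, $\mathbf f\to\mathbf 0$ as $\rho\to\infty$, and (2) gives $\mathbf z\to\mathbf v$. The net change of $z_i$ is thus $v_i$, while its total variation is at most $v_i$. The two are equal, and $z_i$ is nondecreasing. ∎

### D. Proof of Theorem 6.1

We reduce from unweighted MAX-CUT, which is NP-complete [13]. An instance is a graph with vertices $1,\dots,m$, a nonempty edge set $E$ and an integer $1\le\nu\le|E|$. It asks whether some cut has at least $\nu$ edges.

Let $\ell$ be the least integer with $2^\ell\ge10^4|E|$, and put
$$\eta=2^{-\ell},\qquad L=\ell+1,\qquad J=[2-\eta,2],\qquad I=[1-2\eta,1].$$

*Step 1: the path comes close to every vertex of a cube.* On $[\sqrt3,2]$,
$$\phi'(t)=\frac{15(t^2-1)}{3\phi(t)^2+1}\ge\frac{30}{13}>2,$$
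and $\phi([\sqrt3,2])=[0,2]$. Hence $\phi([2-t,2])\supseteq[2-2t,2]$ for $0<t\le1$. It follows that $\phi^\ell(J)\supseteq[1,2]$ and, by oddness, that $\phi^L(\pm J)=[-2,2]$.

Take the tripling cascade of size $mL+1$ and put $X_i=u_{iL+1}$ for $0\le i\le m$, so that $X_i=\phi^L(X_{i-1})$. For every $\lambda\in I$, the vector $\mathbf X=(X_1,\dots,X_m)$ lies in $[-2,2]^m$.

Given $\boldsymbol\sigma\in\{\pm1\}^m$, taking successive preimages yields $X_0\in J$ with $X_i\in\sigma_iJ$ for $1\le i\le m$. Since $h'\le13$ on $J$, the corresponding $\lambda=h(X_0)/10$ lies in $I$. At this value, $\|\mathbf X-2\boldsymbol\sigma\|\le\eta$.

*Step 2: a convex function that counts cut edges.* On $[-1,1]$, let
$$\psi(t)=8+\tfrac72t-h^{-1}(520+490t).$$
This function is convex and $494$-Lipschitz. Since $h(3)=30$, $h(8)=520$ and $h(10)=1010$, we have $\psi(0)=0$ and $\psi(\pm1)=3/2$.

For an edge $e=\{i,j\}$ with $i<j$, put $t_e=(X_i-X_j)/4$. The function $\Psi(\mathbf X)=\sum_e\psi(t_e)$ is convex on $[-2,2]^m$. At the vertex $2\boldsymbol\sigma$, it equals $3/2$ times the size of the cut defined by $\boldsymbol\sigma$. Its maximum on the cube is therefore $3/2$ times the size of a maximum cut.

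*Step 3: evaluating this function by a cascade.* Append variables $q_e$ for $e\in E$, and then $u_o$, with
$$h(q_e)=520\lambda+490t_e,\qquad h(u_o)=\sum_e\big(8\lambda+\tfrac72t_e-q_e\big)-\big(\tfrac32\nu-\tfrac34\big)\lambda .$$
The enlarged system is still a cascade. For $\lambda\in I$,
$$\Big|h(u_o)-\big(\Psi(\mathbf X)-\tfrac32\nu+\tfrac34\big)\Big|\le\big(8+520+\tfrac32\big)|E|\cdot2\eta<0.11 .$$

If every cut has at most $\nu-1$ edges, then $h(u_o)<-1/2$ throughout $I$. If some cut has at least $\nu$ edges, Step 1 gives $\lambda\in I$ with
$$\Psi(\mathbf X)\ge\tfrac32\nu-247|E|\eta>\tfrac32\nu-0.03,$$
and there $h(u_o)>1/2$. Since $h(1/3)<1/2$, we have $u_o<-1/3$ throughout $I$ in the first case, and $u_o>1/3$ somewhere in $I$ in the second.

*Step 4: the game.* Mirror the cascade as in (8). Apply Lemma 4.2 with $C$ the least admissible integer and $\varepsilon=1/(4K)$. The resulting game is undirected and friendly, with all $r_i=1$.

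Let $o$ be the agent corresponding to $u_o^+$. On $I$, the error in (6) is less than $1/3$. By (4), a cut with at least $\nu$ edges exists if and only if $z_o^*(\rho)>0$ for some $\rho\in[1,(1-2\eta)^{-2}]$.

The number of agents is $n=2(mL+|E|+2)$. We have $\log C=O(n)$ and $\log(1/\varepsilon)=O(n^2)$. All parameters are thus rationals with $O(n^3)$ bits, computable in polynomial time. ∎

## References

[1] P. Wankhede, N. Mandal, S. Martínez and P. Tallapragada, "Opinion dynamics for utility maximizing agents: Exploring the impact of the resource penalty," arXiv:2404.04912, 2024.

[2] M. Taylor, "Towards a mathematical theory of influence and attitude change," *Human Relations*, vol. 21, 1968.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, 1990.

[4] D. Bindel, J. Kleinberg and S. Oren, "How bad is forming your own opinion?," *Games and Economic Behavior*, vol. 92, 2015.

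[5] B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths," arXiv:0903.4817.

[6] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *ICML*, 2012, arXiv:1205.0079.

[7] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190, 2018.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[9] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[10] J. M. Hendrickx, "A lifting approach to models of opinion dynamics with antagonisms," *IEEE Conference on Decision and Control*, 2014.

[11] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[12] S. Banach, "Sur les lignes rectifiables et les surfaces dont l'aire est finie," *Fundamenta Mathematicae*, vol. 7, 1925.

[13] M. R. Garey, D. S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, 1976.
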